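# Sample, Slide, Recurse: Accelerating the Statistical Term of Stochastic Convex Optimization under Isotropic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal methods for stochastic convex optimization spend $V=\sigma^2R^2/\varepsilon^2$ oracle calls on the noise. A particular objective can be statistically much easier. Its *statistical floor* is a Gaussian average of its convex conjugate, and we let $S$ be a sample size at which this floor is at most $\varepsilon$. We ask how close to $S$ a method can come if it does not know the shape of the objective and sees each noise sample once.

We consider convex $(L_0,L_1)$-smooth objectives on $\mathbb R^d$, and noise with covariance at most $\sigma^2I/d$ and a bounded fourth moment. Given the number $S\le V$ and the usual scalar parameters, our method reaches accuracy $\varepsilon$ at constant confidence with
$$\widetilde O\big(V^{\gamma}S^{1-\gamma}\big),\qquad \gamma=\tfrac{\sqrt5-1}{2}=0.618\ldots,$$
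calls, plus a polynomial term that is independent of the noise level. Restarts give the statistical term $\widetilde O(d^{\gamma}S)$. No Hessian is required at the minimizer. Conversely, no method attains an exponent below $1/2$, even for smooth objectives with Gaussian noise. The optimal exponent in $[1/2,\gamma]$ remains open.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is convex and each oracle call returns $\nabla f(x)$ plus fresh noise of total variance at most $\sigma^2$. Let $R$ bound the distance from the starting point to a minimizer.

The worst case is now understood, even when curvature grows with the gradient. Dvinskikh, Gasnikov, Lobanov and Latypov [1] gave an accelerated method under $(L_0,L_1)$-smoothness and asked whether its multiplicative $L_1R$ factors can be removed. Rudomanov et al. [2] showed that they can. For light-tailed noise and constant confidence, the complexity is of order $\sqrt{L_0R^2/\varepsilon}+L_1R+V$, where
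$$V:=\sigma^2R^2/\varepsilon^2 .$$
The same statistical term appears in the smooth case [3]. It remains worst-case optimal, up to logarithms, for isotropic noise [4].

One observation in [1] is outside the reach of such bounds. The experiments there use isotropic Gaussian noise and randomly rotated sums of cosh and quartic terms. Their final accuracy comes from an averaging stage that the theory does not cover. The authors also point out that the classical floor, proportional to $\operatorname{tr}\nabla^2f(x^\star)^{-1}$, is undefined for their quartic instance. This raises two questions. What is the floor of a general convex objective? Can it be approached without knowing the objective's geometry?

Earlier work on instance-dependent rates covers other regimes.

- Averaging is asymptotically optimal under second-order regularity [5, 6].
- Zhu et al. [7] defined a local minimax complexity for general convex functions. They attained it up to logarithms in dimension one and left the role of the dimension open.
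- Jiang and Pananjady [8] proved nonasymptotic bounds for smooth strongly convex problems. They use variance reduction, which evaluates one sample at several points.
- Yang and Yuan [9] studied Gaussian-width and local benchmarks for linear objectives over a known set.

We define the floor through the convex conjugate and write $S$ for the corresponding sample size. The quantity $V$ measures the set of near-optimal points by its radius, whereas $S$ essentially measures it by its mean width. Their ratio can be of order $d$.

Our method, **RGS** (Recursive Gibbs Sliding), gains from this ratio without learning the geometry. It uses the oracle noise to drive a Langevin sampler, which yields unbiased gradients of a smooth envelope of $f$. It accelerates on the envelope and controls the resulting noise with a lightly weighted copy of $f$ itself. That copy is treated in the same way, recursively.

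| Result | Setting | Statistical term |
|---|---|---|
| [1] | $(L_0,L_1)$-smooth, light tails | $(1+L_1R)^3V$ |
| [2] | $(L_0,L_1)$-smooth, light tails | $V$ |
| [4] | Lipschitz, isotropic noise | $V$ |
| **Theorem 1** | $(L_0,L_1)$-smooth, isotropic noise, $S\le V$ given | $V^{\gamma}S^{1-\gamma}$ |
| **Theorem 2** (lower bound) | smooth, Gaussian noise | $V^{1/2}S^{1/2}$ |

*Table 1. Constant confidence, logarithms omitted. The noise-independent term of Theorem 1 is much larger than those of [2, 4], so the gain applies when noise dominates the cost.*

Several ingredients are known. The envelope is the local entropy of [10], and its samples are those of the restricted Gaussian oracle [11]. Absorbing gradient noise into Langevin dynamics goes back to [12], and our discretization argument follows [13]. The nested solver with two outputs is modelled on gradient sliding [14]. D'Aspremont [15] observed that acceleration tolerates gradient errors that are small over a known feasible set. The lower bound combines Nesterov's chain [16], dead zones as in [17], and an information recursion in the spirit of [18].

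**Contributions.**

- We prove a statistical term $\widetilde O(V^\gamma S^{1-\gamma})$ under isotropic noise. The new device is to let the unknown objective control its own gradient noise.
- Under quadratic growth with an unknown matrix, we replace the smallest eigenvalue in $\sigma^2/(\mu\varepsilon)$ by a weighted geometric mean of that eigenvalue and the harmonic mean of the spectrum.
- We prove a lower bound $\Omega(\sqrt{VS})$ for all randomized methods. In high dimension the floor is therefore unattainable by a polynomial factor.

## 2 Preliminaries

Write $\Delta(x):=f(x)-f^\star$. Throughout, $\zeta\sim N(0,I_d/d)$, and $C$ denotes absolute constants.

**Assumption 1 (Convexity).** The function $f$ is convex and differentiable and has a minimizer $x^\star$.

**Assumption 2 (Generalized smoothness).** Put $L_x:=L_0+L_1\|\nabla f(x)\|$. Whenever $\|y-x\|\le1/L_1$,
$$\|\nabla f(y)-\nabla f(x)\|\le L_x\|y-x\|.$$

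**Assumption 3 (Isotropic noise).** A call at $x$ returns $\nabla f(x)+\xi$. The noise $\xi$ is drawn afresh from an unknown law that may depend on $x$, and
$$\mathbb E\xi=0,\qquad \mathbb E\xi\xi^\top\preceq\frac{\sigma^2}{d}I,\qquad \mathbb E\|\xi\|^4\le\varkappa\sigma^4\quad(\varkappa\ge1).$$
The *Gaussian oracle* is the case $\xi=\sigma\zeta$.

We use the following consequences of Assumptions 1–2. For all $x,y$, with $r=\|y-x\|$,
$$\|\nabla f(y)-\nabla f(x)\|\le L_xre^{L_1r},\qquad f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12L_xr^2e^{L_1r},\tag{1}$$
$$\|\nabla f(x)\|^2\le2L_x\Delta(x),\qquad L_x\le2L_0+3L_1^2\Delta(x).\tag{2}$$
Inequalities (2) are the gradient–gap relation of [1]. The gradient-growth lemma of [1] gives $L_y\le e^{L_1r}L_x$. Summing Assumption 2 along a segment and integrating then gives (1).

**The statistical floor.** Define
$$\phi(p):=\sup_x\{\langle p,x-x^\star\rangle-\Delta(x)\},\qquad \Phi(s):=\mathbb E\,\phi(s\zeta)\in[0,\infty].$$
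The function $\Phi$ is convex and vanishes at zero, so $\Phi(ts)\le t\Phi(s)$ for $0<t\le1$.

**Definition 1.** A number $S>0$ is a *floor certificate* at accuracy $\varepsilon$ if $\Phi(\sigma/\sqrt S)\le\varepsilon$.

Whether $S$ is a certificate depends only on $f$, $\varepsilon$ and $S/\sigma^2$. The following standard computation explains the name.

**Proposition 1 (The floor).** Consider the Gaussian oracle. Let $s=\sigma/\sqrt n$ and suppose $\Phi(2s)<\infty$.

(a) Any minimizer $\hat x$ of the empirical objective $f+\langle\frac1n\sum_{i\le n}\xi_i,\cdot\rangle$ satisfies $\mathbb E\Delta(\hat x)\le\Phi(2s)$.

(b) Draw $\vartheta\sim s\zeta$ and put $f_\vartheta=f-\langle\vartheta,\cdot\rangle$. Every method that makes $n$ calls to $f_\vartheta$, even one that knows $f$, has $\mathbb E[f_\vartheta(\hat x)-\min f_\vartheta]\ge\Phi(s)/4$.

For example, if $\Delta(x)\ge\frac12\langle H(x-x^\star),x-x^\star\rangle$ with $H\succ0$, then
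$$\Phi(s)\le s^2\operatorname{tr}(H^{-1})/(2d).\tag{3}$$
If $f$ has $k\le d/2$ quartic and $d-k$ quadratic coordinates in some orthonormal basis, with unit coefficients, then $\Phi(s)\asymp k(s^2/d)^{2/3}+s^2$. The floor can be infinite, as it is for Lipschitz objectives. Adding $\varepsilon\|x-x^0\|^2/(2R^2)$ to $f$ makes it finite, with certificate $V/2$ or smaller.

**Gibbs laws and smooth envelopes.** For a differentiable $m$-strongly convex function $U$ and $\eta>0$, let $\mathrm{Gibbs}(U,\eta)$ be the law with density proportional to $e^{-dU/\eta}$. If $X$ has this law, integration by parts gives, for every $u$,
$$\mathbb E\langle\nabla U(X),X-u\rangle=\eta,\qquad\text{hence}\qquad \mathbb E\|X-\arg\min U\|^2\le\eta/m.\tag{4}$$
Hargé's theorem [19] states that, for every convex function $h$,
$$\mathbb E\,h(X-\mathbb EX)\le\mathbb E\,h\big(\sqrt{\eta/m}\,\zeta\big).\tag{5}$$
By monotone approximation, (5) also holds for nonnegative lower semicontinuous convex $h$ that take infinite values.

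**Lemma 1 (Smooth envelope).** Let Assumptions 1–2 hold. Let $G=a\Delta+\langle c,\cdot-x^\star\rangle$ with $0<a\le1$, let $\lambda,\eta>0$, and define
$$F(x):=-\frac\eta d\log\mathbb E\exp\Big(-\frac d\eta\,G\big(x+\sqrt{\eta/\lambda}\,\zeta\big)\Big).$$
Draw $X\sim\mathrm{Gibbs}(G+\frac\lambda2\|\cdot-x\|^2,\eta)$ and put $\hat g=\lambda(x-X)$. Then:

(a) $F$ is convex and $\lambda$-smooth, and $\mathbb E\hat g=\nabla F(x)$.

(b) For every $\omega>0$, $\ \mathbb E\,\phi\big((\nabla F(x)-\hat g)/\omega\big)\le\Phi(\sqrt{\lambda\eta}/\omega)$.

(c) We have
$$\mathbb E\big[G(X)+\tfrac\lambda2\|X-x\|^2\big]\le F(x)-F(x^\star)+\eta\Big(\frac32+\frac12\log\Big(1+\frac{7L_0+\eta L_1^2}{\lambda}\Big)\Big).$$

**Sampling with a noisy oracle.** The oracle noise can serve as the Brownian term of a Langevin diffusion. Refining the time step then leaves the $\sigma$-dependent cost unchanged.

**Lemma 2 (Sampling).** Let Assumptions 1–3 hold, let $U=a\Delta+\frac m2\|\cdot-v\|^2$, and let $a,m,\eta,p>0$. Let $Q\ge2$ be a known upper bound on $d$, $\varkappa$, $L_0$, $L_1$, $U(x^0)$, $1/p$, $a^{\pm1}$, $m^{\pm1}$ and $\eta^{\pm1}$. One can sample within total variation distance $p$ of $\mathrm{Gibbs}(U,\eta)$ using
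$$O\Big(\frac{a^2\sigma^2}{m\eta}\log Q\Big)+Q^{O(1)}$$
oracle calls.

## 3 The RGS Method

Rescale $x$ and $f$ so that $R=\varepsilon=1$, and put $\Gamma:=V/S\ge1$. In these units $\sigma^2=V$ and $\Phi(\sqrt\Gamma)\le1$.

**Controlling the noise with the objective.** An accelerated step incurs an error $\langle e,X-x^\star\rang$, where $e$ is the gradient noise and the new point $X$ depends on $e$. The usual analysis pays for the full Euclidean norm of $e$. We use the definition of $\phi$ instead:
$$\langle e,X-x^\star\rangle\le\omega\Delta(X)+\omega\,\phi(e/\omega).\tag{6}$$
Lemma 1(b) bounds the last term. To pay for $\omega\Delta(X)$, we add $\omega f$ to the subproblem that defines $X$. The weight $\omega$ is small, and by Lemma 2 sampling costs scale with its square.

**Schedule.** Note that $\gamma^2=1-\gamma$. Define
$$\nu_j:=\Gamma^{\gamma^{2j+2}},\qquad J:=\min\{j\ge0:\nu_j<8\},\qquad N_j:=\lfloor\nu_j\rfloor,\qquad M_j:=\prod_{i<j}N_i .$$
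The depth $J$ is $O(\log\log(16\Gamma))$. Since $\prod_{i<j}\nu_i=\Gamma^{\gamma-\gamma^{2j+1}}$,
$$M_j\le\Gamma^\gamma,\qquad M_jN_{j-1}\le\Gamma^\gamma\nu_j\ \ (j\ge1),\qquad M_jN_j^2=M_{j+1}N_j\le\Gamma.\tag{7}$$

Let $\alpha$ be the allowed failure probability. Let $\beta$ be the largest power of $1/2$ with
$$(J+1)(\ell+1)\beta\le\alpha/4,\qquad\text{where }\ \ell:=\tfrac32+\tfrac12\log(1+7L_0/\beta+L_1^2).$$
Set
$$\lambda_j:=\frac{\beta N_j^2}{16},\qquad \eta_j:=\frac{\beta}{M_j},\qquad \omega_j:=\sqrt{\frac{\lambda_j\eta_j}{\Gamma}} .$$
By (7), $M_j\omega_j\le\beta/4$.

Each level $j<J$ owns an *anchor* $z_j$. It is initialized at $x^0$ and retained between calls. In the algorithm, $q$ is a quadratic whose Hessian is a multiple of the identity. This multiple always lies in $[\beta,2\beta]$.

> **Algorithm 1.** $\mathrm{Solve}_j(a,c,q)$
>
> 1. Put $G=af+\langle c,\cdot\rangle$.
> 2. If $j=J$, draw $X\sim\mathrm{Gibbs}(G+q,\eta_J)$ and return $(X,X)$.
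> 3. Put $N=N_j$, $\ \theta_k=\frac{2k}{N(N+1)}$, $\ A_k=\sum_{i\le k}\theta_i$ and $\bar X_0=z_j$. For $k=1,\dots,N$:
>    - Set $x_k=(A_{k-1}\bar X_{k-1}+\theta_kz_j)/A_k$.
>    - Draw $X'\sim\mathrm{Gibbs}(G+\frac{\lambda_j}2\|\cdot-x_k\|^2,\eta_j)$ and set $\hat g_k=\lambda_j(x_k-X')$.
>    - Compute $(X_k,Y_k)=\mathrm{Solve}_{j+1}\big(\theta_k\omega_j,\ \theta_k\hat g_k,\ \theta_kq+\frac\beta2\|\cdot-z_j\|^2\big)$.
>    - Set $\bar X_k=(A_{k-1}\bar X_{k-1}+\theta_kX_k)/A_k$ and $z_j\leftarrow Y_k$.
> 4. Draw $X\sim\mathrm{Gibbs}(G+\frac{\lambda_j}2\|\cdot-\bar X_N\|^2,\eta_j)$. Return $X$ and $Y=\sum_k\theta_kY_k$.

**RGS** returns the first output of $\mathrm{Solve}_0(1,0,\frac\beta2\|\cdot-x^0\|^2)$. It draws every sample through Lemma 2, with the safeguard specified in Appendix C.2.

For the analysis, put $P_j:=\frac\beta2\sum_{j\le i<J}\|z_i-x^\star\|^2$. The *movement* of a step is $\|X_k-Y_k\|^2+\|Y_k-z\|^2$, where $z$ is the anchor before that step. Let $\mathcal D$ be the total movement within a call, including all nested calls.

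**Proposition 2 (One call).** Suppose all samples are exact. For any fixed anchors and arguments with $0<a\le1$, the output of $\mathrm{Solve}_j(a,c,q)$ satisfies
$$\mathbb E\Big[a\Delta(X)+\langle c,X-x^\star\rangle+\langle\nabla q(Y),Y-x^\star\rangle+\beta\|X-Y\|^2+\tfrac\beta4\mathcal D+P_j^{\rm after}\Big]\le P_j^{\rm before}+E_j,\tag{8}$$
where $E_J=\eta_J$ and $E_j=N_jE_{j+1}+\omega_j+\ell\eta_j$.

## 4 Main Results

**Theorem 1 (Convex case).** Let Assumptions 1–3 hold with known constants, and let $\varepsilon>0$ and $\alpha\in(0,1)$. Suppose we are given $R\ge\|x^0-x^\star\|$, $\Delta_0\ge\Delta(x^0)$, and a floor certificate $S\le V$ at accuracy $\varepsilon$. Put
$$\mathcal Q:=d+\varkappa+\frac VS+\frac{L_0R^2}{\varepsilon}+L_1R+\frac{\Delta_0}{\varepsilon}+\frac1\alpha .$$
With probability at least $1-\alpha$, RGS returns $\hat x$ with $\Delta(\hat x)\le\varepsilon$. On every run it makes at most
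$$\alpha^{-2}\,V^\gamma S^{1-\gamma}\,(\log\mathcal Q)^{O(1)}+\mathcal Q^{O(1)}$$
oracle calls.

Both $V$ and $S$ scale as $\sigma^2$, so $\mathcal Q$ does not depend on the noise level.

**Corollary 1 (Restarts).** Let Assumptions 1–3 hold with known constants, and let $\Delta_0\ge\Delta(x^0)$ be given, with $\Delta_0>\varepsilon$. Restarted RGS finds an $\varepsilon$-solution with probability at least $2/3$ at the following costs. In each case $\widetilde O$ hides logarithms of the listed parameters.

(a) Given a floor certificate $S$, the cost is $\widetilde O(d^\gamma S)$ plus a polynomial in $d$, $\varkappa$, $\Delta_0/\varepsilon$, $L_0r^2/\varepsilon$ and $L_1r$, where $r=\varepsilon\sqrt S/\sigma$.

(b) Suppose $\Delta(x)\ge\frac12\langle H(x-x^\star),x-x^\star\rangle$ for an unknown $H\succeq\mu I\succ0$. Given $\mu$ and $\bar\mu=d/\operatorname{tr}H^{-1}$, the cost is
$$\widetilde O\Big(\frac{\sigma^2}{\mu^{\gamma}\bar\mu^{1-\gamma}\,\varepsilon}\Big)$$
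plus a polynomial in $d$, $\varkappa$, $L_0/\mu$, $L_1^2\Delta_0/\mu$ and $\log(\Delta_0/\varepsilon)$.

Under isotropic noise, part (b) improves the statistical term $\sigma^2/(\mu\varepsilon)$ of [1] by the factor $(\bar\mu/\mu)^{1-\gamma}$, up to logarithms. It needs no continuity of the Hessian.

**Theorem 2 (Lower bound).** There are absolute constants $c_0>0$ and $N_*$ such that the following holds for all integers $N\ge N_*$ and $d$ with $10^4N^3\log N\le d\le N^4$.

There is a strongly convex, $10$-smooth function $f$ on $\mathbb R^d$ with $\|x^\star\|\le6N$ and $\Phi(1/12)\le1$. Thus for $x^0=0$, $\varepsilon=1$ and any $\sigma>0$, one may take $V=36N^2\sigma^2$ and $S=144\sigma^2$.

For every randomized method that makes at most $c_0\sqrt{VS}$ calls to the Gaussian oracle, there is an orthogonal matrix $O$ such that, on $f\circ O$, the output has gap greater than $1$ with probability at least $3/4$.

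Since $\sigma$ is arbitrary, no noise-independent term can compensate for an exponent below $1/2$. Taking $N\asymp(d/\log d)^{1/3}$ shows that the worst ratio of the statistical cost to $S$ lies between $\widetilde\Omega(d^{1/3})$ and $\widetilde O(d^\gamma)$.

**Proof ideas.** Inequality (8) reproduces itself from one level to the next, and the anchors telescope over the whole run. Up to logarithms, level $0$ costs $S\Gamma/N_0$ and level $j\ge1$ costs $SM_jN_{j-1}/N_j$. Equalizing these costs produces the golden ratio. For the lower bound, we hide a chain inside an isotropic function whose informative gradient is bounded. Information then advances by one link per $\Omega(\sigma^2)$ calls.

## 5 Conclusion

Under isotropic noise, the statistical term can be reduced by a power of $V/S$ without knowledge of the objective's shape. In general it cannot be reduced to the floor.

We have not determined the optimal exponent. Our additive term is a polynomial of unoptimized degree, the dependence on $1/\alpha$ is polynomial, and the method takes the scalar $S$ as input. We make no claim about practical performance.

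## A Proofs of the Preliminary Results

**Proof of Proposition 1.** (a) The negative of the mean noise has the law of $s\zeta$. Comparing $\hat x$ with $x^\star$ gives $\Delta(\hat x)\le s\langle\zeta,\hat x-x^\star\rangle$. Hence
$$\Delta(\hat x)\le2s\langle\zeta,\hat x-x^\star\rangle-\Delta(\hat x)\le\phi(2s\zeta).$$

(b) After the known $\nabla f$ is subtracted, the replies are $n$ independent observations of $-\vartheta+\sigma\zeta$. The posterior mean $\bar\vartheta$ therefore has the law of $s\zeta/\sqrt2$. The excess loss equals
$$\phi(\vartheta)-\big[\langle\vartheta,\hat x-x^\star\rangle-\Delta(\hat x)\big].$$
Given the data, the bracket has expectation at most $\phi(\bar\vartheta)$. The risk is thus at least $\Phi(s)-\Phi(s/\sqrt2)\ge(1-2^{-1/2})\Phi(s)$. ∎

**Proof of Lemma 1.** Differentiating under the integral gives
$$\nabla F(x)=\lambda(x-\mathbb EX),\qquad \nabla^2F(x)=\lambda I-\frac{\lambda^2d}{\eta}\operatorname{Cov}X .$$
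By (5), $\operatorname{Cov}X\preceq\frac{\eta}{\lambda d}I$, which proves (a). Since $\nabla F(x)-\hat g=\lambda(X-\mathbb EX)$, part (b) also follows from (5).

For (c), let $n_x$ be the law of $x+\sqrt{\eta/\lambda}\,\zeta$. The Gibbs variational principle states that
$$F(x)=\min_\nu\Big\{\mathbb E_\nu G+\frac\eta d\mathrm{KL}(\nu\|n_x)\Big\},$$
with the minimum at the law of $X$. For this law, the entropy term is at least $\frac\lambda2\|\mathbb EX-x\|^2$. Together with the covariance bound, this gives
$$\mathbb E\big[G(X)+\tfrac\lambda2\|X-x\|^2\big]\le F(x)+\eta/2 .$$

To bound $F(x^\star)$, take $\nu$ to be the law of $x^\star+\rho\zeta$, with $\rho^2=\eta/(\lambda+7L_0+\eta L_1^2)$. Then $L_1\rho\le1$. Cauchy–Schwarz and Gaussian concentration give $\mathbb E\|\zeta\|^2e^{\|\zeta\|}\le\sqrt3e^2<14$. By (1), $\mathbb E_\nu G\le7L_0\rho^2\le\eta$. Therefore
$$F(x^\star)\le\eta+\frac\eta2\log\frac{\eta}{\lambda\rho^2}.$$
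Adding the last two displays proves (c). ∎

## B The Sampler: Proof of Lemma 2

Dividing $U$ and $\eta$ by $a$, we may assume $a=1$. Note that $U\ge0$.

**Step 1: Gaussian replies.** Fix a query point and an integer $b$. For this step only, scale so that $\sigma^2=d$. The noise covariance $\Sigma$ then satisfies $\Sigma\preceq I$.

From $b$ pairs of replies $g_i,g_i'$, form $\frac1{2b}\sum_i(g_i-g_i')(g_i-g_i')^\top$. Project it in Frobenius norm onto $\{0\preceq\cdot\preceq I\}$. The result $\hat\Sigma$ satisfies $\mathbb E\|\hat\Sigma-\Sigma\|_F\le Cd\sqrt{\varkappa/b}$.

Output the mean of $b$ further replies plus an independent $N(0,(2I-\hat\Sigma)/b)$ vector. Replacing $\hat\Sigma$ by $\Sigma$ changes the law by at most $C\,\mathbb E\|\hat\Sigma-\Sigma\|_F$ in total variation. This follows from Pinsker's inequality, because $2I-\hat\Sigma$ and $2I-\Sigma$ both lie between $I$ and $2I$.

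After this replacement, $\sqrt b$ times the error is $b^{-1/2}\sum_i\xi_i+W$, with $W\sim N(0,2I-\Sigma)$. The vector $W$ contains an independent standard Gaussian summand. So for every Borel set $A$, the map $y\mapsto\mathbb P(y+W\in A)$ has third directional derivatives bounded by an absolute constant. By Taylor's theorem, replacing the $\xi_i$ one at a time by $N(0,\Sigma)$ vectors changes the probability of $A$ by at most $C(\varkappa d^2)^{3/4}/\sqrt b$ in total.

In the original scale, $3b$ calls therefore simulate $N(\nabla f(x),2\sigma^2I/(bd))$ within total variation $C\varkappa d^{3/2}/\sqrt b$.

**Step 2: Mixing.** Let $\pi=\mathrm{Gibbs}(U,\eta)$ and consider
$$dZ_t=-\nabla U(Z_t)\,dt+\sqrt{2\eta/d}\,dB_t,\qquad Z_0=x^0.$$
The entropy–cost inequality for strongly convex potentials [20] reads
$$\mathrm{KL}(\mathrm{law}(Z_T)\|\pi)\le\frac{md\,\mathbb E_\pi\|X-x^0\|^2}{2\eta(e^{2mT}-1)} .$$
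By (4) and strong convexity, $m\,\mathbb E_\pi\|X-x^0\|^2\le4U(x^0)+2\eta$. Hence some $T=O(m^{-1}\log Q)$ gives total variation at most $p/4$.

**Step 3: Discretization.** Consider $K=T/h$ steps of
$$x_{k+1}=x_k-h\nabla U(x_k)+\sqrt{2h\eta}\,\zeta_k,\qquad x_0=x^0.$$
For the analysis, stop the chain when $U(x_k)$ first exceeds a level $\bar U$. Before that time, (2) gives
$$L_{x_k}\le\bar L:=2L_0+3L_1^2\bar U,\qquad \|\nabla U(x_k)\|\le\bar G:=\sqrt{2\bar L\bar U}+\sqrt{2m\bar U}.$$

Suppose $h(L_1\bar G+2L_1^2\eta)\le1$. At any fixed time within step $k$, the displacement $r$ of the Brownian interpolation is stochastically dominated by $h\|\nabla U(x_k)\|+\sqrt{2h\eta}\|\zeta\|$. Consequently
$$\mathbb E[r^2e^{2L_1r}\mid x_k]\le C\big(h^2\|\nabla U(x_k)\|^2+h\eta\big).\tag{9}$$

By (1), the conditional expected increase of $U$ in one step is at most
$$-h\|\nabla U(x_k)\|^2+C(L_{x_k}+m)\big(h^2\|\nabla U(x_k)\|^2+h\eta\big).$$
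Require also $Ch(\bar L+m)\le1/2$. Since $L_{x_k}\le L_0+L_1\|\nabla U(x_k)\|+L_1\sqrt{2m\bar U}$, Young's inequality bounds the increase by $hD$, where
$$D=C\eta\big(L_0+m+L_1\sqrt{m\bar U}+\eta L_1^2\big).$$
The chain is therefore stopped with probability at most $(U(x^0)+TD)/\bar U$. Because $D$ grows only as $\sqrt{\bar U}$, this is at most $p/4$ for some $\bar U=Q^{O(1)}$.

After the stopping time, continue the interpolated chain as the exact diffusion. By Girsanov's theorem, (1) and (9), its relative entropy with respect to $Z$ is at most
$$\frac{CdT}{\eta}(\bar L+m)^2(h^2\bar G^2+h\eta).$$
Some $K=Q^{O(1)}$ meets both conditions on $h$ and makes this at most $p^2/8$. By Pinsker's inequality, the corresponding total variation is at most $p/4$.

**Step 4: Cost.** Each step needs a draw from $N(\nabla f(x_k),2\eta I/(hd))$. Apply Step 1 with $b=\lceil h\sigma^2/\eta\rceil+Q^{O(1)}$, and add independent Gaussian noise to reach this covariance. The second summand in $b$ makes the error at most $p/(4K)$ per step.

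The four errors sum to at most $p$. The number of calls is $3bK\le3T\sigma^2/\eta+Q^{O(1)}$. ∎

## C Analysis of RGS

### C.1 Proof of Proposition 2

All expectations below are finite. Indeed, by (4) each sample is within bounded $L^2$ distance of its mode, and the mode grows at most linearly in the inputs. Also, (4) and convexity give $\mathbb EU(X)\le U(x^\star)+\eta$.

We use downward induction on $j$. For $j=J$, we have $X=Y$ and $\mathcal D=P_J=0$. Then (8) follows from (4) with $u=x^\star$ and from $\langle\nabla f(X),X-x^\star\rangle\ge\Delta(X)$.

Let $j<J$, and drop the index $j$ from $N,\lambda,\eta,\omega$. Additive constants do not affect Gibbs laws, so we may take $G$ and $F$ as in Lemma 1. Put $\tilde F=F-F(x^\star)$.

**One accelerated step.** Let $z$ be the anchor before step $k$. We have $\bar X_k-x_k=(\theta_k/A_k)(X_k-z)$ and $\theta_k^2/A_k\le4/N^2$. Apply smoothness at $x_k$, then bound the linearization by $F$ at $\bar X_{k-1}$ and at $x^\star$. This gives
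$$A_k\tilde F(\bar X_k)-A_{k-1}\tilde F(\bar X_{k-1})\le\theta_k\langle\nabla F(x_k),X_k-x^\star\rangle+\tfrac\beta8\|X_k-z\|^2.$$

Apply (6) with $e=\nabla F(x_k)-\hat g_k$. Lemma 1(b), conditional on the past, gives $\mathbb E\phi(e/\omega)\le\Phi(\sqrt\Gamma)\le1$. Hence
$$\begin{aligned}\mathbb E\big[A_k\tilde F(\bar X_k)-A_{k-1}\tilde F(\bar X_{k-1})\big]\le\theta_k\omega&+\mathbb E\big[\theta_k\omega\Delta(X_k)+\theta_k\langle\hat g_k,X_k-x^\star\rangle\big]\\&+\tfrac\beta4\mathbb E\big[\|X_k-Y_k\|^2+\|Y_k-z\|^2\big].\end{aligned}\tag{10}$$

**The nested call.** By the induction hypothesis, the first expectation on the right of (10) is at most
$$\begin{aligned}E_{j+1}+\mathbb E\big[&P_{j+1}^{\rm before}-P_{j+1}^{\rm after}-\theta_k\langle\nabla q(Y_k),Y_k-x^\star\rangle\\&-\beta\langle Y_k-z,Y_k-x^\star\rangle-\beta\|X_k-Y_k\|^2-\tfrac\beta4\mathcal D_k\big],\end{aligned}$$
where $\mathcal D_k$ is the movement inside that call. Substitute
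$$2\langle Y_k-z,Y_k-x^\star\rangle=\|Y_k-z\|^2+\|Y_k-x^\star\|^2-\|z-x^\star\|^2$$
and sum over $k$. The potentials telescope, and $A_0=0$, $A_N=1$. We obtain
$$\begin{aligned}\mathbb E\Big[\tilde F(\bar X_N)&+\sum_k\theta_k\langle\nabla q(Y_k),Y_k-x^\star\rangle+\tfrac\beta2\sum_k\|X_k-Y_k\|^2+\tfrac\beta4\mathcal D+P_j^{\rm after}\Big]\\&\le P_j^{\rm before}+NE_{j+1}+\omega.\end{aligned}\tag{11}$$

**The outputs.** The function $u\mapsto\langle\nabla q(u),u-x^\star\rangle$ is convex. So the first sum in (11) is at least $\langle\nabla q(Y),Y-x^\star\rangle$.

Since $N\ge8$, we have $\lambda\ge4\beta$ and $\theta_k\le1/4$. As $\bar X_N=\sum_k\theta_kX_k$,
$$\beta\|X-Y\|^2\le2\beta\|X-\bar X_N\|^2+2\beta\sum_k\theta_k\|X_k-Y_k\|^2\le\tfrac\lambda2\|X-\bar X_N\|^2+\tfrac\beta2\sum_k\|X_k-Y_k\|^2.$$

Finally, $\eta\le\beta\le\lambda$, so Lemma 1(c) gives
$$\mathbb E\big[G(X)+\tfrac\lambda2\|X-\bar X_N\|^2\big]\le\mathbb E\tilde F(\bar X_N)+\ell\eta.$$
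Combining these three facts with (11) proves (8). ∎

### C.2 Proof of Theorem 1

**Accuracy with exact samples.** Unrolling the recursion gives
$$E_0=\sum_{j<J}M_j(\omega_j+\ell\eta_j)+M_J\eta_J\le J\beta(\tfrac14+\ell)+\beta .$$
Initially $P_0\le J\beta/2$. Also $\beta\langle Y-x^0,Y-x^\star\rangle\ge-\beta/4$. Thus (8) yields
$$\mathbb E\big[\Delta(X)+\tfrac\beta4\mathcal D\big]\le(J+1)(\ell+1)\beta\le\alpha/4 .$$
With probability at least $1-\alpha/4$, both $\Delta(X)\le1$ and $\mathcal D\le4/\beta$.

**Bounded sampling problems.** Each sample has a potential $a\Delta+\frac m2\|\cdot-v\|^2$, up to a constant. Its parameters satisfy
$$\frac{\beta}{4\Gamma}\le a\le1,\qquad \beta\le m\le2\beta\Gamma,\qquad \frac\beta\Gamma\le\eta\le\beta .$$
The center is $v=x-c/m$, where $x$ is a convex combination of anchors and points $X_k$. There are at most $\sum_{j<J}2M_{j+1}+M_J\le4\Gamma$ samples.

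Put $B=1+4\sqrt{\Gamma/\beta}$. If $\mathcal D\le4/\beta$, Cauchy–Schwarz places all anchors and all points $X_k$ within distance $B$ of $x^\star$. By (4), Markov's inequality and a union bound, every sample lies within $B$ of its mode with probability at least $1-\alpha/4$.

Assume both events. The proximal map is nonexpansive and fixes $x^\star$, so each mode is within $\|v-x^\star\|$ of $x^\star$. Therefore $\|\hat g_k\|\le\|c\|+3\lambda_jB$. Induction on the level gives $\|c\|\le3J\lambda_0B$, and so every center satisfies
$$\|v-x^0\|\le B':=1+B+3J\lambda_0B/\beta=\mathcal Q^{O(1)}.$$

**Approximate samples.** The implemented method stops and returns $x^0$ if a center violates this bound. Otherwise $U(x^0)\le\Delta_0+mB'^2/2$, and it invokes Lemma 2 with $p=\alpha/(8\Gamma)$ and $Q=\mathcal Q^{O(1)}$.

Couple the implemented and exact runs sample by sample. The coupling fails with probability at most $4\Gamma p=\alpha/2$. The total failure probability is therefore at most $\alpha$.

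**Cost.** The additive terms of Lemma 2 sum to $\mathcal Q^{O(1)}$. It remains to sum $a^2V/(m\eta)$ over all samples.

If $J=0$, then $\Gamma=O(1)$ and the sum is $V/\beta^2=O(S/\beta^2)$. Suppose $J\ge1$. At a level $j\ge1$ we have $a\le2\omega_{j-1}/N_{j-1}$, so $a^2\le\beta^2/(4M_{j-1}\Gamma)$. Using (7) and $N_j\ge\nu_j/2$, the contributions are bounded as follows:
$$\begin{aligned}
j=0:&\qquad 2N_0\cdot\frac{16V}{\beta^2N_0^2}\le\frac{64S\Gamma^\gamma}{\beta^2},\\
0<j<J:&\qquad 2M_jN_j\cdot\frac{4SN_{j-1}}{N_j^2}\le16S\Gamma^\gamma,\\
j=J:&\qquad M_J\cdot\frac{SN_{J-1}}4\le2S\Gamma^\gamma .
\end{aligned}$$
Finally, $S\Gamma^\gamma=V^\gamma S^{1-\gamma}$ and $1/\beta\le\alpha^{-1}(\log\mathcal Q)^{O(1)}$. ∎

### C.3 Proof of Corollary 1

Let $I=\lceil\log_2(\Delta_0/\varepsilon)\rceil$. For $i=I-1,\dots,0$, run RGS from the previous output with target $\varepsilon_i=2^i\varepsilon$, gap bound $2\varepsilon_i$ and $\alpha=1/(3I)$. It remains to specify the radius $R_i$ and the certificate $S_i$.

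(a) Put $s=\sigma/\sqrt S$. For every $x$, we have $\phi(p)\ge\langle p,x-x^\star\rangle_+-\Delta(x)$. Taking expectations gives
$$\varepsilon\ge\Phi(s)\ge\frac{s\|x-x^\star\|}{\sqrt{2\pi d}}-\Delta(x).$$
So $R_i=8\sqrt d\,\varepsilon_i/s$ is valid. With $S_i=S$, we get $V_i=64dS$.

(b) Take $R_i^2=4\varepsilon_i/\mu$ and, by (3), $S_i=\sigma^2/(2\bar\mu\varepsilon_i)$. Then $V_i=4\sigma^2/(\mu\varepsilon_i)$. Letting $y\to x^\star$ in (1) at $x=x^\star$ shows $H\preceq L_0I$. Hence $V_i/S_i=8\bar\mu/\mu\in[8,8L_0/\mu]$.

In both cases, sum the bound of Theorem 1 over $i$. ∎

## D The Lower Bound: Proof of Theorem 2

Throughout, $N$ is larger than a suitable absolute constant.

### D.1 Construction

Set $\delta=1/(3N^{3/2})$ and $b=\sqrt{8N+4}\le3\sqrt N$. Let $h$ be the even function with $h(0)=h'(0)=0$ and $h''(u)=\min\{1,\delta^2/u^2\}$. Put $\psi(u)=u^2/2-h(u)$. Both functions are convex and $C^2$, and
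$$h(u)\le2\delta|u|,\qquad u^2h''(u)\le2h(u),\qquad 0\le\psi(u)\le\tfrac12(|u|-\delta)_+^2 .$$

Let $v_1,\dots,v_N$ be orthonormal, and let $\Pi_k$ be the projection onto $\{v_1,\dots,v_k\}^\perp$. For $(y,t)\in\mathbb R^d\times\mathbb R$, write $u_0=bt$ and $u_i=\langle v_i,y\rangle$. For $0\le k\le N$, define
$$\Psi_k(y,t):=t^2+\tfrac14u_0^2+\tfrac12\|y\|^2-\tfrac14\sum_{i<k}\psi(u_i+u_{i+1}).$$
Equivalently, $\Psi_k=Q_k+\frac14\sum_{i<k}h(u_i+u_{i+1})$, where
$$Q_k(y,t)=t^2+\tfrac12\|\Pi_ky\|^2+\tfrac14u_k^2+\tfrac18\sum_{i<k}(u_i-u_{i+1})^2 .$$
The first expression shows that $\Psi_k$ is $1$-smooth in $y$. The second shows that it is convex and coercive, and that $\langle\nabla^2\Psi_k(z)z,z\rangle\le2\Psi_k(z)$.

Let $f_k(x)$ be the unique $r>0$ with $\Psi_k(x/r,1/r)=1$. As a restriction of a gauge, $f_k$ is convex. It is $C^2$, it depends only on $v_1,\dots,v_k$, and
$$f_0\ge\dots\ge f_N\ge1,\qquad f_k(x)^2\ge Q_k(x,1).$$
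The hard function is
$$f(x):=f_N(x)+\frac{\|x\|^2}{18N^2}.$$

**Values.** Minimizing the quadratic gives $\min_xQ_k(x,1)=1+b^2/(8k+4)$. In particular,
$$f_k\ge4\qquad\text{for }k\le N/16.\tag{12}$$
The minimizer $\bar x$ of $Q_N(\cdot,1)$ has value $2$ and coordinates $u_i\in[0,b]$, so $\|\bar x\|\le3N$. Moreover,
$$\Psi_N(\bar x/2,1/2)\le\tfrac12+\tfrac12N\delta b\le1.$$
Hence $f_N(\bar x)\le2$ and $f^\star\le5/2$. Since $f_N\ge1$, this also gives $\|x^\star\|\le6N$.

**Smoothness.** Let $r'$ and $r''$ be the derivatives of $r=f_k(x)$ along a unit vector $e$, and put $z=(x,1)/r$. Convexity gives $D:=\langle\nabla\Psi_k(z),z\rangle\ge1$. Implicit differentiation yields
$$r'=\frac{\langle\nabla_y\Psi_k(z),e\rangle}{D},\qquad rr''=\frac{\langle\nabla^2\Psi_k(z)w,w\rangle}{D},\qquad w=(e,0)-r'z .$$
Since $\|\nabla_y\Psi_k(z)\|^2\le2\Psi_k(z)=2$, we get $|r'|\le\sqrt2$ and $rr''\le(1+\sqrt2|r'|)^2\le9$. Thus $f$ is $10$-smooth, and $0\preceq\nabla^2(f_k^2/2)\preceq11I$.

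Define $\chi_k:=1-f_N/f_k\in[0,1]$. For $l\ge k$, the function $(f_k^2-f_l^2)/2$ is nonnegative and has Hessian at most $11I$. Therefore
$$\|f_k\nabla f_k-f_l\nabla f_l\|^2\le11(f_k^2-f_l^2).$$
Divide by $f_k^2$, and use $\|\nabla f_l\|\le\sqrt2$ and $1-f_l/f_k\le\chi_k$. This gives
$$\|\nabla f_k-\nabla f_l\|^2\le(\sqrt{22}+\sqrt2)^2\chi_k\le38\chi_k.\tag{13}$$

**The floor.** Write $Q_N(x,1)=2+\|M^{1/2}(x-\bar x)\|^2$, where $M\preceq I$. On the complement of the $v_i$, the matrix $M$ equals $I/2$. On their span, it dominates one eighth of the Dirichlet path Laplacian, whose inverse has trace $N(N+2)/6$. Hence $\operatorname{tr}M^{-1}\le4d$ and $\|M^{-1}\|\le2N^2\le d/N$.

By Gaussian concentration, $Z=\|M^{-1/2}\zeta\|$ satisfies $\mathbb P(Z\ge2+u)\le e^{-Nu^2/2}$. Put $\tau=(Z/4-1)_+$. Since $f_N(x)\ge\|M^{1/2}(x-\bar x)\|$,
$$\tfrac14\langle\zeta,x-\bar x\rangle-f(x)\le\tau(\|x\|+3N)-\frac{\|x\|^2}{18N^2}\le3N\tau+\tfrac92N^2\tau^2 .$$
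The expectation of the right side is $O(N^2e^{-2N})\le1/2$. Centering at $\bar x$ instead of $x^\star$ does not change $\Phi$. Thus $\Phi(1/4)\le f^\star+1/2\le3$, and so $\Phi(1/12)\le1$.

### D.2 Undiscovered directions

From now on, the frame $(v_i)$ is uniformly random.

**Lemma 3.** Fix $k\ge1$, the vectors $v_1,\dots,v_{k-1}$, and a point $x$. Then
$$\log\mathbb E\exp\big(d\chi_k(x)/64\big)\le\sqrt2\,N\,e^{-\delta^2d/128}.$$

*Proof.* Let $z=(y,t)=(x,1)/f_N(x)$. By convexity, $1=\Psi_k((1-\chi_k)z)\le(1-\chi_k)\Psi_k(z)$. Therefore
$$\chi_k\le\Psi_k(z)-\Psi_N(z)\le\tfrac18\sum_{i=k}^{N-1}(|u_i+u_{i+1}|-\delta)_+^2.$$
If $\Pi_{k-1}x=0$, this vanishes. Otherwise put
$$o_i=\frac{\langle v_i,x\rangle}{\|\Pi_{k-1}x\|}\quad(k\le i\le N),\qquad W=\sum_{i\ge k}(|o_i|-\delta/4)_+^2 .$$

We claim that $\chi_k\le4W$.

- If $\|o\|^2\le1/2$, then $\|\Pi_Ny\|^2\le2$ implies $\|\Pi_{k-1}y\|\le2$. So $|u_i|\le2|o_i|$, and $\chi_k\le2W$.
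- If $\|o\|^2>1/2$, then $\sqrt W\ge\|o\|-\delta\sqrt N/4\ge1/2$, and $\chi_k\le1\le4W$.

The $o_i$ are coordinates of a uniform unit vector in dimension $d-k+1$. A standard Gaussian vector in that dimension has mean norm at least $\sqrt d/2$. Apply Jensen's inequality to its radius. With $g\sim N(0,1)$ and $\kappa=\delta\sqrt d/8$, this gives
$$\mathbb Ee^{dW/16}\le\big(\mathbb Ee^{(|g|-\kappa)_+^2/4}\big)^N\le\big(1+\sqrt2e^{-\kappa^2/2}\big)^N .$$
The lemma follows. ∎

### D.3 Information moves slowly along the chain

The quadratic term of $f$ is known, so we subtract it from the replies. Set
$$C_1=1216,\qquad \varrho=\frac{2eC_1}{\sigma^2},\qquad k(t)=\lfloor\log(dN)+\varrho(t-1)\rfloor .$$
Consider a method with queries $x_1,\dots,x_n$ and output $x_{n+1}$, where $n\le N/(32\varrho)$. Since $\sqrt{VS}=72N\sigma^2$, this budget equals $c_0\sqrt{VS}$ for an absolute constant $c_0$. Note that $k(n+1)\le N/16$.

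Let $\mathbb P$ be the joint law of the frame and the run when query $t$ is answered using $f_{k(t)}$ instead of $f_N$. Put $p_k(t)=\mathbb E_{\mathbb P}\chi_k(x_t)$. We claim that
$$p_k(t)\le e^{\varrho(t-1)-k}\qquad\text{for }t\le n+1\text{ and }0\le k\le k(t).\tag{14}$$

This is clear for $k=0$. For $k\ge1$, compare $\mathbb P$ with the law $\mathbb P_k$ under which query $i$ is answered using $f_{\min\{k(i),k-1\}}$. By the chain rule and (13), their relative entropy over the first $t-1$ replies is at most
$$\frac{19d}{\sigma^2}\sum_{i<t:\ k(i)\ge k}p_{k-1}(i).$$

Under $\mathbb P_k$, the point $x_t$ is conditionally independent of $v_k,\dots,v_N$ given $v_1,\dots,v_{k-1}$. The Donsker–Varadhan inequality and Lemma 3 therefore give
$$p_k(t)\le\frac{C_1}{\sigma^2}\sum_{i<t:\ k(i)\ge k}p_{k-1}(i)+\frac{64\sqrt2N}{d}e^{-\delta^2d/128}.$$
By induction on $k$, the first term is at most
$$\frac{eC_1}{\sigma^2\varrho}\,e^{\varrho(t-1)-k}=\tfrac12e^{\varrho(t-1)-k}.$$
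Since $d\ge10^4N^3\log N$, the second term is at most $1/(2dN)$. This is at most $\frac12e^{\varrho(t-1)-k}$ because $k\le k(t)$. So (14) holds, and in particular $p_{k(t)}(t)\le e/(dN)$.

By (13), the relative entropy of $\mathbb P$ with respect to the true law is then at most
$$\frac{19d}{\sigma^2}\cdot\frac{ne}{dN}\le\frac1{4096}.$$
The two laws differ by less than $0.02$ in total variation.

Under $\mathbb P$, Markov's inequality gives $\chi_{k(n+1)}(x_{n+1})<1/8$ with probability at least $1-8e/(dN)$. On that event, (12) yields
$$f(x_{n+1})\ge f_N(x_{n+1})>7/2\ge f^\star+1 .$$
Under the true law, the method therefore fails with probability at least $3/4$. The same holds for some fixed frame, and changing the frame is an orthogonal change of variables. ∎

## References

[1] D. Dvinskikh, A. Gasnikov, A. Lobanov, I. Latypov. Localize, Restart, Accelerate: Stochastic Optimization under Generalized Smoothness. arXiv:2609.06555, 2026.

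[2] M. Rudomanov, I. Fomin, A. Gasnikov, F. Stonyakin. Descending Everest, Part IV: Oracle Complexity of Convex Stochastic Optimization under $(L_0,L_1)$-Smoothness. arXiv:2612.10111, 2026.

[3] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming* 133, 2012.

[4] A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.

[5] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30, 1992.

[6] J. Duchi, F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics* 49, 2021.

[7] Y. Zhu, S. Chatterjee, J. Duchi, J. Lafferty. Local minimax complexity of stochastic convex optimization. NeurIPS, 2016.

[8] L. Jiang, A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

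[9] H. Yang, M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.

[10] P. Chaudhari et al. Entropy-SGD: Biasing gradient descent into wide valleys. ICLR, 2017.

[11] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.

[12] S. Ahn, A. Korattikara, M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. ICML, 2012.

[13] A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *Journal of the Royal Statistical Society B* 79, 2017.

[14] G. Lan. Gradient sliding for composite optimization. *Mathematical Programming* 159, 2016.

[15] A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM Journal on Optimization* 19, 2008.

[16] Yu. Nesterov. *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.

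[17] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[19] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields* 130, 2004.

[20] S. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *Journal de Mathématiques Pures et Appliquées* 80, 2001.
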